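# A SHORT PROOF OF FINITE CONVERGENCE FOR DECOMPOSITION WITH PARAMETRIC GOMORY CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhang and Küçükyavuz that Benders' decomposition with parametric Gomory cuts solves two-stage stochastic pure integer programs in finitely many iterations, given finitely many scenarios, a bounded first stage, and finite recourse costs. We derive it from one short lemma on nested polyhedra, applied once to each stage, without invoking the convergence theorems of Gomory or Benders. We take Gomory's method in its standard lexicographic form, with an integer objective as the first source row, and we keep an integer incumbent. If a second-stage relaxation has a ray of zero cost, we add a bounding row that changes no optimal value. An example shows that the theorem is false without this row.

**Key words.** Two-stage stochastic pure integer programs, Gomory cuts, Benders' decomposition, lexicographic order

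## 1. Introduction.

We consider the two-stage stochastic pure integer program

$$F^*=\min_{\bar x\in\bar X}F(\bar x),\qquad F(\bar x)=\bar c^\top\bar x+\sum_{\omega\in\Omega}p_\omega f(\bar x,\omega).\tag{1.1}$$

Here $\bar X=\{\bar x\in\mathbb Z_+^{n_1}:\bar A\bar x\le b\}$, and scenario $\omega$ has rational probability $p_\omega$. The recourse cost $f(\bar x,\omega)$ is the minimum of $y_0$ over

$$Y(\bar x,\omega)=\{(y_0,\dots,y_{n_2})\in\mathbb Z\times\mathbb Z_+^{n_2}:W(\omega)y\le r(\omega)-\bar T(\omega)\bar x\}.$$

The assumptions are those of Zhang and Küçükyavuz [12]:

- (A1) $\bar c$, $\bar A$, $b$, $\bar T(\omega)$, $W(\omega)$, and $r(\omega)$ have integer entries.
- (A2) $\bar X$ is a nonempty bounded set.
- (A3) $f$ is finite on $\bar X\times\Omega$.
- (A4) Every $(\bar x,\omega)\in\bar X\times\Omega$ has a feasible recourse.
- (A5) There are finitely many scenarios.

Every such instance admits the following two normalizations, which leave the optimal solutions of (1.1) unchanged.

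- (N1) We scale the objective so that the $p_\omega$ are nonnegative integers, as in Example 1 of [12]. The algorithm needs this because it treats the expected recourse cost as an integer.
- (N2) If a second-stage relaxation has a ray of zero cost, we append the row $y_1+\dots+y_{n_2}\le M$. We take the integer $M$ large enough to retain an optimal recourse for each of the finitely many pairs $(\bar x,\omega)$. Standard size bounds give such an $M$ from the data [9, Chapter 17].

A rational ray issuing from an integer point contains infinitely many integer points. Hence the first-stage relaxation is bounded by (A2), and no second-stage relaxation has a ray of negative cost by (A3)–(A4). After (N2), each level set $\{y_0\le\alpha\}$ of a second-stage relaxation is therefore bounded.

In this paper, we give a short proof of the finite convergence theorem [12, Theorem 3.2] for normalized instances, under the conventions stated in Section 2.2. The master problem only gains rows, so its solution is lexicographically nondecreasing, and the Gomory cuts force it to settle at an integer point. The subproblems then settle for the same reason, and the next optimality cut closes the gap.

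**1.1. Literature Review.** The decomposition scheme goes back to Benders [1] and Van Slyke and Wets [10]. Carøe and Tind [3] combine it with Gomory cuts in the second stage, at the price of nonconvex optimality cuts. Gade et al. [4] introduce parametric Gomory cuts, which keep the optimality cuts affine, and prove finite convergence for binary first-stage variables.

For deterministic problems, Gomory [5, 6] proves finiteness by showing that the coordinates of the lexicographic optimum settle one after another. He and Lee [7] present this argument in inequality form, as we do. Zanette et al. [11] add rounds of cuts and use the first fractional row periodically, and Lee [8] lets the lexicographic order adapt. The proof of our Lemma 3.1 is Gomory's argument, and its tolerance of additional cuts is known. Our contribution is to apply it to the whole run of the decomposition algorithm, with the optimality cuts as the additional cuts.

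The closest work is [12], which contains the only earlier proof of the theorem that we know. That proof inverts a block basis of the deterministic equivalent, distinguishes three cases for consecutive iterates, and bounds the work spent on each pair of a master point and a scenario. It invokes Gomory's convergence theorem in both stages and Benders' theorem at the end. Our proof needs none of these steps, and it analyzes the convergence of the subproblems at a single master point.

## 2. The Decomposition Algorithm with Parametric Gomory Cuts.

In this section, we restate the cuts and the algorithm of [12] and check that the cuts are valid.

**2.1. Parametric Gomory Cuts.** Write $d\succ0$ if the first nonzero entry of $d$ is positive. We describe a polyhedron $P$ of points $z=(z_0,\dots,z_n)$ by rows $s_j(z)\ge0$, sign constraints included, with affine slacks $s_j$. The objective is $z_0$. All systems below have only nonnegative rays. For such a system, the lexicographic dual simplex method [6] ends with a set $N$ of nonbasic slacks, which vanish together at a single point $\hat z$, and with a *tableau*, that is, an identity

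$$z=\hat z+\sum_{j\in N}s_j(z)\,d^j,\qquad d^j\succ0.\tag{2.1}$$

If $P\neq\emptyset$, then $\hat z$ is the lexicographic minimum of $P$.

If $\hat z_i$ is the first fractional coordinate of $\hat z$, then the *Gomory cut* of $P$ is

$$z_i-\sum_{j\in N}\lfloor d^j_i\rfloor s_j(z)\ge\lceil\hat z_i\rceil.\tag{2.2}$$

By (2.1), the left side is at least $\hat z_i$ on $P$. When the rows have integer coefficients, it is also an integer at integer points, so the cut removes no integer point of $P$.

Now consider a subproblem in $y$ whose slacks $s_j(x,y)$ depend affinely on the master variables $x$. Suppose that we solve it at the master solution $\hat x$ and obtain $\hat y$. Since $x$ affects only the right-hand side, the tableau extends to all $x$ as

$$y=\varphi(x)+\sum_{j\in N}s_j(x,y)\,d^j,\qquad \varphi\text{ affine},\quad\varphi(\hat x)=\hat y.\tag{2.3}$$

Let $\hat y_i$ be the first fractional coordinate of $\hat y$. The master tableau gives $\varphi_i(x)=\hat y_i+\sum_l\gamma_lu_l(x)$, where the $u_l$ are the nonbasic master slacks. Substituting this into (2.3) gives the unique expression of $y_i$ in the nonbasic slacks of both stages, which is the source row of [12]. Its Gomory cut is the *parametric Gomory cut*

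$$y_i-\sum_{j\in N}\lfloor d^j_i\rfloor s_j(x,y)-\sum_l\lfloor\gamma_l\rfloor u_l(x)\ge\lceil\hat y_i\rceil.\tag{2.4}$$

As before, if all rows have integer coefficients, this cut removes no integer $(x,y)$ that satisfies the master and subproblem rows. Because $u_l(\hat x)=0$, *at $x=\hat x$ it is the ordinary Gomory cut of the subproblem.*

**2.2. The Cutting Plane Based Decomposition Algorithm.** The master problem MP has variables $x=(x_0,\bar x)$, where $x_0$ estimates the total cost. In the notation of [12], $x_0=\bar c^\top\bar x+x_{n_1+1}-x_{n_1+2}$. Initially, MP has the linear rows defining $\bar X$, and the subproblem $\mathrm{SP}(x,\omega)$ has those defining $Y(\bar x,\omega)$. Fix an integer $q\ge1$ and a tolerance $0\le\epsilon<1$.

> **Algorithm 1.** Set $UB=+\infty$. Minimize $\bar c^\top\bar x$ over the initial master rows to obtain $x^0$, which has no coordinate $x_0$ yet. For $k=1,2,\dots$:
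>
> 1. For each $\omega$, solve $\mathrm{SP}(x^{k-1},\omega)$. If its solution is fractional, add the cut (2.4) and solve once more. Let $y^k(\omega)$ be the final solution and $\varphi^\omega$ the map in the final tableau (2.3).
> 2. If $\bar x^{k-1}$ and all $y^k(\omega)$ are integer and $\bar c^\top\bar x^{k-1}+\sum_\omega p_\omega y^k_0(\omega)<UB$, store them as the incumbent and set $UB$ to this cost.
> 3. Add to MP the following optimality cut, scaled to integer coefficients:
> $$x_0\ge\bar c^\top\bar x+\sum_{\omega\in\Omega}p_\omega\varphi^\omega_0(x).\tag{2.5}$$
> 4. Solve MP. If $q$ divides $k$, then while the solution is fractional, add its Gomory cut and solve again. Let $x^k$ be the result, and set $LB=x^k_0$.
> 5. If $UB-LB\le\epsilon$, return the incumbent.

Inequality (2.5) is Benders' cut, with dual multipliers $d^j_0$. For $k=1$ its right side does not involve $x_0$, so it bounds MP from below. A subproblem may be infeasible at a fractional $x^{k-1}$. In that case step 2 is skipped, and the final tableau still defines $\varphi^\omega$.

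This is Algorithm 1 of [12], together with its subroutine, under two conventions. Section 4 compares them with the printed pseudocode.

- (C1) Gomory's method has the form for which his convergence theorem is proved. The objective is the first candidate source row, and rounding follows the direction in which the lexicographic optimum moves.
- (C2) The bound $UB$ is updated only at integer $\bar x$, and the solution that attains it is returned.

**LEMMA 2.1.** *Under (A1)–(A5) and (N1), the following hold throughout Algorithm 1.*

*(a) If an integer $x$ is feasible for MP, then every $y\in Y(\bar x,\omega)$ is feasible for $\mathrm{SP}(x,\omega)$.*

*(b) For each $\bar x\in\bar X$, the integer point $x=(F(\bar x),\bar x)$ is feasible for MP.*

*Proof.* Both statements hold initially. All rows have integer coefficients, so the cuts (2.2) and (2.4) preserve them by Section 2.1. An optimality cut only shrinks MP, so it preserves (a). To see that it preserves (b), take $x$ as in (b) and an optimal $y\in Y(\bar x,\omega)$. The slacks in (2.3) are nonnegative by (a), and $d^j_0\ge0$. Hence $\varphi_0^\omega(x)\le y_0=f(\bar x,\omega)$ for each $\omega$, and $x$ satisfies (2.5). □

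## 3. Finite Convergence.

**LEMMA 3.1.** *Let $P^1\supseteq P^2\supseteq\cdots$ be nonempty polyhedra whose lexicographic minima $z^1,z^2,\dots$ form a bounded sequence. Suppose that for infinitely many $t$,*

$$z^t\text{ is integer, or }z^{t+1}\text{ satisfies the Gomory cut of }P^t.\tag{3.1}$$

*Then $z^t$ is eventually constant and integer.*

*Proof.* We use induction on the coordinate $i$. After discarding finitely many terms, assume that the coordinates before $i$ are constant and integer. Since the polyhedra are nested, $z^t_i$ is then nondecreasing. It is bounded, so $\lceil z^t_i\rceil$ reaches a final value $a$. Choose $t$ satisfying (3.1) with $\lceil z^t_i\rceil=a$. It suffices to show that $z^{t+1}_i\ge a$, for then coordinate $i$ equals $a$ from $t+1$ on.

This is clear if $z^t_i$ is an integer. Otherwise $i$ is the first fractional coordinate of $z^t$, and $z^{t+1}$ satisfies (2.2). The tableau of $P^t$ gives

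$$z^{t+1}-z^t=\sum_{j\in N}s_j(z^{t+1})\,d^j,\qquad s_j(z^{t+1})\ge0,\quad d^j\succ0.$$

The left side vanishes before coordinate $i$. So does every $d^j$ with a positive weight, because the earliest nonzero entries among these vectors are positive and cannot cancel. Each such $d^j$ therefore has $d^j_i\ge0$, and (2.2) yields $z^{t+1}_i\ge a$. □

**THEOREM 3.2.** *Let (1.1) satisfy (A1)–(A5) and be normalized by (N1)–(N2). For every $q\ge1$ and $0\le\epsilon<1$, Algorithm 1, with conventions (C1)–(C2), stops after solving finitely many linear programs and returns an optimal solution.*

*Proof.* By Lemma 2.1(b), every master solution has $x_0\le F^*$. Thus $LB\le F^*\le UB$. If the algorithm stops, the integers $UB$ and $F^*$ differ by less than one, so the incumbent is optimal. Suppose that it runs forever.

*The master settles.* List all linear programs solved in step 4, over the whole run. They are nested. Their solutions are bounded, because $\bar x$ lies in a polytope and $x_0$ is nondecreasing and at most $F^*$. Infinitely many of them belong to iterations divisible by $q$, whether or not some loop in step 4 is endless, and each of these satisfies (3.1). By Lemma 3.1, the solutions eventually equal one integer point $x^*$. In particular, every loop ends, and $x^k=x^*$ for all large $k$.

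*The subproblems settle.* Fix $\omega$. For large $k$, let $P^k$ be the feasible region of $\mathrm{SP}(x^*,\omega)$ at the start of iteration $k$. These regions are nested, and they contain $Y(\bar x^*,\omega)$ by Lemma 2.1(a). Their lexicographic minima thus lie in the level set $\{y_0\le f(\bar x^*,\omega)\}$, which is bounded by (N2). Condition (3.1) holds at every step, because at $x^*$ the parametric cut is the Gomory cut of $P^k$. By Lemma 3.1, the minimum $y^k(\omega)$ of $P^{k+1}$ is integer for all large $k$.

*The gap closes.* Since $\Omega$ is finite, some iteration $k$ has $x^{k-1}=x^k=x^*$ and all $y^k(\omega)$ integer. The point $x^k$ satisfies the cut (2.5) of that iteration, in which $\varphi_0^\omega(x^*)=y_0^k(\omega)$. Together with step 2, this gives

$$LB=x_0^*\ge\bar c^\top\bar x^*+\sum_{\omega\in\Omega}p_\omega y^k_0(\omega)\ge UB.$$

The algorithm therefore stops, a contradiction. □

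The proof does not require step 4 to reach an integer point. It applies unchanged if the loop is replaced by a single Gomory cut in every $q$th iteration.

## 4. The Role of the Conventions.

In this section, which the proof does not use, we compare Theorem 3.2 with the statement printed in [12].

The printed pseudocode omits (C2), and some such correction is necessary. For $\min\{-\bar x:2\bar x\le1,\ \bar x\in\mathbb Z_+\}$ with a trivial second stage and $q=2$, it returns $\bar x=1/2$.

Regarding (C1), the pseudocode does not list the master objective among the source rows, and the cut formula in [12] is written for rounding down. The proof in [12] takes the finiteness of the resulting deterministic cutting plane method from Gomory. We prove this finiteness only in the standard form (C1). If it is granted for the printed variant, our proof covers that variant too. The loops in step 4 then supply infinitely many integer terms in (3.1), so the master settles. Each subproblem then runs the deterministic method on one fixed integer program, and the gap closes as before.

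Finally, (N2) does not appear in [12]. We use it only to bound the second-stage solutions. Without it, the proof still covers every run in which these solutions stay bounded, and no other run can be finite. Runs with unbounded solutions do occur under (A1)–(A5). The following example adapts the slow convergence familiar from integer bound propagation [2].

**EXAMPLE 1.** Take $\bar X=\{0\}$, $\bar T=0$, and one scenario. The second stage minimizes $y_0$ over $y\in\mathbb Z\times\mathbb Z_+^4$ subject to $y_0\ge y_4$ and

$$\begin{aligned}s_1&=4y_1-2y_2-2y_3-1+y_4\ge0,\\ s_2&=4y_2-2y_1-2y_3+1\ge0,\\ s_3&=4y_3-2y_1-2y_2+3\ge0.\end{aligned}$$

The point $(1,0,0,0,1)$ is feasible and $y_0\ge0$, so (A1)–(A5) hold. We run Algorithm 1 without (N2). On the subspace $H=\{y_0=y_4=0\}$, the cuts reduce to lower bounds $(y_1,y_2,y_3)\ge\ell$, which evolve as follows for $t=0,1,2,\dots$

| $i$ | Bounds $\ell$ | Minimum $(y_1,y_2,y_3)$ | $(s_1,s_2,s_3)$ | Cut on $H$ |
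|---|---|---|---|---|
| 1 | $(t,t,t)$ | $(t+\frac14,t,t)$ | $(0,\frac12,\frac52)$ | $y_1\ge t+1$ |
| 2 | $(t+1,t,t)$ | $(t+1,t+\frac14,t)$ | $(\frac52,0,\frac12)$ | $y_2\ge t+1$ |
| 3 | $(t+1,t+1,t)$ | $(t+1,t+1,t+\frac14)$ | $(\frac12,\frac52,0)$ | $y_3\ge t+1$ |

Indeed, in line $i$ we have on $H$ the identity

$$y_i=t+\tfrac14+\tfrac14s_i+\tfrac12\sum_{h\in\{1,2,3\}\setminus\{i\}}(y_h-\ell_h).$$

It shows that the listed feasible point, with $y_0=y_4=0$, is the lexicographic minimum. Exactly five rows are tight there, so the basis is unique and the identity is the source row restricted to $H$. Its coefficients $\frac14$ and $\frac12$ round down to zero, which gives the listed cut. Thus no second-stage solution is ever integer, and the algorithm never stops.

The other rounding direction fails as well. Add variables $w_i\ge3y_i+1$ for $i=1,2,3$, ordered directly after $y_0$. Rounding down the row of $w_i$ then produces the same cuts on $H$.

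## 5. Conclusion.

We prove finite convergence of the cutting plane based decomposition algorithm of Zhang and Küçükyavuz under (A1)–(A5), with normalizations (N1)–(N2) and conventions (C1)–(C2). One monotonicity lemma accounts for the master's cutting plane loops, the outer Benders iterations, and the subproblems. It also shows that one master Gomory cut every $q$ iterations is enough. We do not treat the branch-and-cut variant in Section 4 of [12].
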